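# Multidimensional non-parametric estimation of poverty indices: when does the curse of dimensionality disappear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominance comparison of poverty requires the simultaneous estimation of all the indices that obey given sign conditions. We consider $d$ attributes and the class of all $[0,1]$-valued indices whose cross-differences in up to $k$ distinct attributes alternate in sign, $2\le k\le d$. Put $\gamma=(k-1)/(d-1)$. For every distribution and every $\eta\in(0,1)$, we prove that the expected uniform error of the empirical plug-in estimator is at most $C_\eta (d/n)^{\min\{1/2,(1-\eta)\gamma\}}$, where $C_\eta$ depends on neither $d$ nor $k$. No estimator has a worst-case exponent larger than $\min\{1/2,\gamma\}$. Hence the minimax error is of order $\sqrt{d/n}$, for $n\ge d$, when $\gamma$ stays above a constant larger than $1/2$. The worst-case sample size is polynomial in $d$ and in the inverse accuracy if and only if $k/d$ stays away from zero. It is subexponential in $d$ at every fixed accuracy if and only if $k\to\infty$.

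**Résumé.** Nous étudions l'estimation uniforme des indices de pauvreté à $d$ attributs, à valeurs dans $[0,1]$, dont les différences croisées ont des signes alternés jusqu'à l'ordre $k\ge2$. Avec $\gamma=(k-1)/(d-1)$, l'erreur moyenne de l'estimateur empirique est au plus $C_\eta(d/n)^{\min\{1/2,(1-\eta)\gamma\}}$, pour toute loi et tout $\eta\in(0,1)$, la constante ne dépendant ni de $d$ ni de $k$. Dans le pire cas, aucun estimateur ne dépasse l'exposant $\min\{1/2,\gamma\}$.

**Key words:** Multidimensional poverty; Stochastic dominance; Empirical process; Curse of dimensionality; Minimax rate.

**AMS 2020 Mathematics Subject Classification:** 62G30; 62C20; 60E15; 91B82.

## 1. Introduction

Duclos *et al.* (2006) compare two populations without choosing a poverty index: the comparison must hold for all the indices whose derivatives have prescribed signs. With two attributes, this leads to a bidimensional version of the index of Foster *et al.* (1984). Ciss *et al.* (2014) introduced a kernel estimator of it, studied its convergence uniformly in the poverty lines, and compared it with the empirical plug-in estimator on small samples. Ciss and Diakhaby (2018) studied its asymptotic normality.

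The question behind this work is how large a survey must be to support such a comparison. With many attributes the usual answer is pessimistic. Perez (2018), for instance, restricts dominance tests to two attributes on the ground that the amount of data needed grows exponentially. We determine which orders of sign conditions make this true and which make it false.

Let $x\in\mathbb R^d$ be the attributes of an individual and $u(x)$ the contribution of this individual to poverty. An index defined on $\mathbb R_+^d$ is extended by replacing $x_i$ with $\max(x_i,0)$. For $s\le t$, put
$$\Delta_i^{s,t}u(x)=u(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_d)-u(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d).$$
Let $\Pi_{d,k}$ be the class of Borel functions $u:\mathbb R^d\to[0,1]$ such that
$$\Big(\prod_{i\in I}\Delta_i^{s_i,t_i}\Big)u\ge0\qquad\text{for all } I\subset\{1,\dots,d\}\text{ with }|I|\le k\text{ and all } s_i\le t_i. \tag{1}$$

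For $k=1$, poverty decreases when an attribute improves. For $k=2$, the attributes are moreover substitutes, as in Atkinson and Bourguignon (1982). Each further order signs one more layer of interactions. On $\{0,1\}^d$ these are, up to reflection and normalization, the $k$-monotone capacities of Choquet (1954). Given the empirical measure $P_n$ of $n$ independent observations from $P$, we study
$$\|P_n-P\|_{d,k}=\sup_{u\in\Pi_{d,k}}|P_nu-Pu|,\qquad Pu=\int u\,dP .$$

The two ends of this scale are understood. For $k=d$, integration by parts reduces the problem to the distribution function. The error is then $O(n^{-1/2})$ (Kiefer, 1961), and in fact $O(\sqrt{d/n})$ with an absolute constant (Talagrand, 1994; Haussler, 1995; see Heinrich *et al.*, 2001). For $k=1$, the rate deteriorates with $d$ even for the uniform distribution (Dudley, 1982; Gao and Wellner, 2007), and deterministic integration suffers from the curse of dimensionality (Hinrichs *et al.*, 2011).

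Less is known in between. Hütter *et al.* (2020) treat regression for $k=d=2$. Balcan and Harvey (2018) show that monotone submodular set functions, which correspond to $k=2$, shatter superpolynomially many points with a large margin. Light (2026) obtains finite-sample guarantees by relaxing the dominance order itself. We know of no earlier upper bound for $2\le k<d$ with a constant free of the dimension.

We prove such a bound for all $2\le k\le d$ and all distributions, and show that its exponent is optimal up to an arbitrarily small loss. Signing the interactions of up to 51% of the attributes gives, for large $d$, the same order of error $\sqrt{d/n}$ as signing all of them. Signing those of up to 50% does not even give $n^{-1/2}$. Below that threshold, any fixed positive proportion still gives a sample size linear in $d$.

The proof views an index as the survival function of a vector of poverty lines whose law is a signed measure, namely its Möbius transform (Chateauneuf and Jaffray, 1989). For $k<d$ this measure can have arbitrarily large total variation. As in the relaxations of Sherali and Adams (1990), however, it behaves like a probability as long as at most $k$ of its coordinates are bounded from above.

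We therefore examine the attributes one at a time, with a budget of upper bounds, in a way reminiscent of a protocol of Babai *et al.* (1986). Each attribute is smoothed with a one-sided kernel that loses no constant factor. The bandwidths are chosen by a betting strategy with a potential function, a device familiar from online prediction (Cesa-Bianchi and Lugosi, 2006). When the budget runs low, we finish with the median splits of Bentley (1975). This last step costs an exponential factor, which the earlier bets have paid for.

Section 2 states the results and Section 3 gives examples. The proofs are in Section 4, except for the construction of the partitions, which is in the appendix.

## 2. Convergence of the estimator

Throughout, $d\ge2$ and
$$\gamma=\frac{k-1}{d-1}.$$
The letters $c$ and $C$ denote positive absolute constants. A star denotes outer expectation or probability. No density and no independence between attributes is assumed.

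### 2.1. The uniform rate

**Theorem 1.** *Let $0<\eta<1$. There is a constant $1\le C_\eta\le\exp(C\eta^{-2})$ such that, for all $2\le k\le d$, all $n\ge1$ and every distribution $P$ on $\mathbb R^d$,*
$$\mathbb E^*\|P_n-P\|_{d,k}\le C_\eta\Big(\frac dn\Big)^{\beta},\qquad \beta=\min\Big\{\frac12,\,(1-\eta)\gamma\Big\}.$$

The bound extends to deviations, and to the random error of all Parzen–Rosenblatt estimators with nonnegative kernels at once.

**Corollary 1.** *In the setting of Theorem 1, for every $t>0$,*
$$\mathbb P^*\Big(\sup_K\|K*P_n-K*P\|_{d,k}>C_\eta(d/n)^\beta+\sqrt{8t/n}\Big)\le e^{-t},$$
*where $K$ ranges over all probability measures on $\mathbb R^d$, including the point mass at $0$.*

### 2.2. Optimality and the size of the survey

An estimator $T_n$ assigns a statistic $T_n(u)$ to each index $u$. The minimax error is
$$R_{d,k}(n)=\inf_{T_n}\sup_P\ \mathbb E^*\sup_{u\in\Pi_{d,k}}|T_n(u)-Pu| .$$

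**Theorem 2.** *For all $1\le k\le d$ and $n\ge1$,*
$$R_{d,k}(n)\ge\max\Big\{c\min\big(1,\sqrt{d/n}\big),\ c^k\,n^{-\gamma}\Big\}.$$
*This remains true if $P$ is restricted to distributions having an infinitely differentiable density, with no bound imposed on its derivatives.*

In particular, no distribution-free consistent estimator exists for $k=1$.

**Corollary 2.**

1. *For fixed $2\le k\le d$, we have $R_{d,k}(n)=n^{-\min\{1/2,\gamma\}+o(1)}$ as $n\to\infty$.*
2. *Let $\gamma_0>1/2$. For $\gamma\ge\gamma_0$ and $n\ge d$, the ratio $R_{d,k}(n)/\sqrt{d/n}$ lies between two positive constants depending only on $\gamma_0$. If $k\le d/2$, then $\sqrt n\,R_{d,k}(n)\to\infty$.*

*Now let $2\le k(d)\le d$, and let $n(\varepsilon,d)$ be the least $n$ such that $R_{d,k(d)}(n)\le\varepsilon$.*

3. *A bound $n(\varepsilon,d)\le A\,d^a\varepsilon^{-p}$, for all $\varepsilon\in(0,1)$ and all large $d$, holds for some $A,a,p$ if and only if $\gamma_*=\liminf k(d)/d>0$. In that case the infimum of the admissible $p$ is $\max\{2,1/\gamma_*\}$. Every larger $p$ is admissible with $a=1$, which is the least possible value of $a$.*
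4. *We have $\log n(\varepsilon,d)=o(d)$ for every fixed $\varepsilon\in(0,1)$ if and only if $k(d)\to\infty$.*

*All these upper bounds are attained by the empirical plug-in estimator.*

**Remark 1.** We do not decide whether the exact rate $n^{-1/2}$ holds when $\gamma=1/2$. Also, the second term in Theorem 2 carries the factor $c^k$. For $\gamma<1/2$, it therefore matches the exponent of Theorem 1 only when $\log(1/\varepsilon)$ is large compared with $k$. We do not determine $n(\varepsilon,d)$ sharply at coarser accuracies in that range of $\gamma$.

### 2.3. Three lemmas

Let $0<\beta\le1/2$ and $q=1/(1-\beta)\in(1,2]$. Write $[n]=\{1,\dots,n\}$ and $\|g\|_q=(\sum_j g_j^q)^{1/q}$ for $g\in\mathbb R_+^n$. Inequalities between vectors are coordinatewise.

A *box* of $[n]^d$ is a product of subsets of $[n]$, called its sides. A side is *upper* if it has the form $\{z\in[n]:z\ge s\}$. A signed measure $\nu$ on $[n]^d$ is *$k$-positive* if it gives nonnegative mass to every box having at most $k$ sides that are not upper. We write
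$$\nu[x]=\nu(\{z:z\ge x\}),\qquad \bar\nu=\nu([n]^d),$$
and $\|\nu\|$ for the total variation.

The first lemma is the smoothing step. The parameter $\lambda$ plays the part of an inverse bandwidth.

**Lemma 1.** *Let $g\in\mathbb R_+^n$ be nonzero, let $(r_1,\dots,r_n)$ be a permutation of $[n]$, and let $\lambda>1$. There are a nonincreasing function $b:[n]\to[0,1]$ and nonzero vectors $g^{(t)}\in\mathbb R_+^n$, $0<t\le1$, such that*
$$\|g^{(t)}\|_q\le\lambda^{\beta-1}\|g\|_q \tag{2}$$
*and, for all $j,z\in[n]$ and $0<t\le b(z)$,*
$$g_j\mathbf 1\{r_j\le z\}=\lambda\int_{b(z)}^1g_j^{(s)}\,ds+b(z)\Big(\frac{b(z)}t\Big)^{\lambda-1}g_j^{(t)}\mathbf 1\{r_j\le z\}. \tag{3}$$
*If $b(z)=0$, then (3) holds without its last term.*

The second lemma expands an index over orthants, at an exponential cost.

**Lemma 2.** *Let $1\le\kappa<D$ be integers with $\kappa-\beta D\ge\eta$, where $0<\eta<1$. Let $x^1,\dots,x^n\in[n]^{D+1}$ and let $g\in\mathbb R_+^n$ be nonzero. There is a countable family of nonzero vectors $g^Q\in\mathbb R_+^n$ and of numbers $H_Q\ge0$, with $\sum_Qe^{-H_Q}\le1$, having the following property. For every $(\kappa+1)$-positive $\nu$ on $[n]^{D+1}$, there are signed measures $\pi_Q$ on $[n]^{D+1}$ such that*
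$$g_j\,\nu[x^j]=\sum_Qg_j^Q\,\pi_Q[x^j]\qquad(j\in[n]), \tag{4}$$
$$\sum_Q\|\pi_Q\|\,\|g^Q\|_q\,(1+H_Q/D)^\beta\le8\eta^{-2}e^{6\kappa}\,\|g\|_q\,\bar\nu . \tag{5}$$

The third lemma is a standard type of maximal inequality. For points $x^1,\dots,x^n\in[n]^d$ and independent uniform signs $\sigma_1,\dots,\sigma_n$, put
$$S(g)=\max_{z\in[n]^d}\Big|\sum_j\sigma_jg_j\mathbf 1\{x^j\le z\}\Big|.$$

**Lemma 3.** *Let $(g^a)$ be a countable family of nonzero vectors of $\mathbb R_+^n$, and let $H_a\ge0$ satisfy $\sum_ae^{-H_a}\le1$. Then*
$$\mathbb E\sup_a\frac{S(g^a)}{\|g^a\|_q\,(d+H_a)^\beta}\le C .$$

## 3. Examples

The intersection indices
$$u(x)=\prod_{i=1}^d(1-x_i/z_i)_+^{\alpha_i}\qquad(x\in\mathbb R_+^d)$$
belong to $\Pi_{d,d}$ for all poverty lines and all aversion parameters. For $d=2$ they are the indices estimated by Ciss *et al.* (2014).

The aggregated gap $(1-\sum_iw_ix_i)_+^\alpha$, with positive weights, belongs to $\Pi_{d,k}$, $k\ge2$, exactly when $\alpha\ge k-1$ (see McNeil and Nešlehová, 2009). Thus $k-1$ can be read as a minimal degree of poverty aversion.

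More generally, let $u_1,\dots,u_m\in\Pi_{d,k}$ with $k\ge2$. Take $w_j\ge0$ with $\sum_jw_j\le1$, a cutoff $a\ge0$ and $\alpha\ge k-1$. Then
$$\Big(\sum_jw_ju_j-a\Big)_+^\alpha\in\Pi_{d,k}.$$
To check (1) on a given rectangle, replace the inner sum by the multi-affine interpolant of its values at the vertices. Then mollify $t\mapsto(t-a)_+^\alpha$, whose first $k$ derivatives become nonnegative, and apply the chain rule.

The class therefore contains nested aggregates of any size and depth. It also contains the indices of Bourguignon and Chakravarty (2003) whose outer exponent is at least $k-1$. Theorem 1 covers all of them simultaneously, including those chosen after seeing the data.

With ten attributes, the exponent $\min\{1/2,\gamma\}$ equals $1/9$, $2/9$, $1/3$ and $4/9$ for $k=2,3,4,5$, and the rate is $n^{-1/2}$ from $k=6$ on. Our constants are large, and we make no numerical claim for small samples.

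## 4. Proofs of the results

### 4.1. Proof of Lemma 1

For $0\le\xi\le1$ and $0<t\le1$, define
$$a(\xi)=\min\Big\{1,\frac{\lambda(1-\xi)}{\lambda-1}\Big\}^{1/q},\qquad h_t(\xi)=t^{\lambda-1}a(\xi)^{-\lambda}\mathbf 1\{a(\xi)\ge t\}.$$
Under Lebesgue measure, $a^q$ has an atom of mass $1/\lambda$ at $1$ and density $(\lambda-1)/\lambda$ on $(0,1)$. Hence
$$\int_0^1h_t^q=t^{q(\lambda-1)}\Big(\frac1\lambda+\frac{\lambda-1}\lambda\int_{t^q}^1w^{-\lambda}dw\Big)=\frac1\lambda. \tag{6}$$

Put $F(z)=\|g\|_q^{-q}\sum_{r_j\le z}g_j^q$ and $b(z)=a(F(z))$. If $g_j>0$, let $g_j^{(t)}$ be $g_j$ times the average of $h_t$ over $I_j=(F(r_j-1),F(r_j))$. Otherwise let $g^{(t)}_j=0$. The vector $g^{(t)}$ is nonzero by (6). Since $|I_j|=g_j^q/\|g\|_q^q$, Jensen's inequality and (6) give (2).

Fix $\xi\in I_j$, and write $a=a(\xi)>0$ and $b=b(z)$. If $r_j\le z$, then $a\ge b$. Therefore
$$\lambda\int_b^1h_s(\xi)\,ds=1-(b/a)^\lambda,\qquad b(b/t)^{\lambda-1}h_t(\xi)=(b/a)^\lambda\quad(0<t\le b).$$
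If $r_j>z$, then $a\le b$ and $h_s(\xi)=0$ for $s>b$. Averaging over $I_j$ proves (3). □

### 4.2. Proof of Lemma 3

Lower orthants have Vapnik–Chervonenkis dimension at most $d$. By Haussler (1995), their covering numbers at radius $\varepsilon\le1$ in $L^2$ of any probability measure are at most $(C/\varepsilon)^{Cd}$. Apply this with weights proportional to $g_j^2$. Dudley's entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8) then gives $\mathbb ES(g)\le C\sqrt d\,\|g\|_2$. Changing $\sigma_j$ changes $S(g)$ by at most $2g_j$, so the bounded differences inequality (McDiarmid, 1989) yields
$$\mathbb P\big(S(g)>C\sqrt{d+t}\,\|g\|_2\big)\le e^{-t}.$$

Put $H=d+t$. Write $g=g'+g''$, where $g'$ keeps the entries larger than $\|g\|_qH^{-1/q}$. Then $S(g')\le\|g'\|_1\le\|g\|_qH^\beta$ and $\sqrt H\|g''\|_2\le\|g\|_qH^\beta$. Thus
$$\mathbb P\big(S(g)>C\|g\|_q(d+t)^\beta\big)\le e^{-t}.$$
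Use this for $g^a$ with $t+H_a$ in place of $t$, and sum over $a$. The supremum in the lemma exceeds $C(1+t)^{1/2}$ with probability at most $e^{-t}$. Integrating in $t$ completes the proof. □

### 4.3. Proof of Theorem 1

**Step 1. Reduction to ranks.** Let $X_1,\dots,X_n$ be the sample. By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1),
$$\mathbb E^*\|P_n-P\|_{d,k}\le\frac2n\,\mathbb E\sup_{u\in\Pi_{d,k}}\Big|\sum_j\sigma_ju(X_j)\Big|.$$
The class is invariant under increasing homeomorphisms of each axis. The last supremum therefore depends only on the signs and on the order relations within each coordinate, and it is measurable.

Fix the sample and rank each coordinate, breaking ties arbitrarily. Let $x^j\in[n]^d$ be the rank vector of $X_j$. For $z\in[n]^d$, let $\tilde u(z)$ be the value of $u$ at the point whose $i$-th coordinate is the $z_i$-th smallest observation of attribute $i$. Put $\tilde u(z)=0$ if some $z_i=n+1$, and define
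$$\nu(\{z\})=\Big(\prod_{i=1}^d\Delta_i^{z_i,z_i+1}\Big)\tilde u .$$
Telescoping gives $\nu[x^j]=u(X_j)$ and $\bar\nu\le1$. In the mass of a box, a nonempty upper side only evaluates $\tilde u$ at its lower end, and a one-point side produces one difference. So (1) and additivity show that $\nu$ is $k$-positive. It suffices to prove that
$$\mathbb E\sup_\nu\Big|\sum_j\sigma_j\nu[x^j]\Big|\le\tfrac12C_\eta\,d^\beta n^{1-\beta}, \tag{7}$$
where $\nu$ ranges over the $k$-positive measures with $\bar\nu\le1$.

**Step 2. A random tree.** Put
$$\kappa=k-1,\quad\delta=\frac\eta8,\quad\theta=\frac\delta2,\quad L=\frac{24}\eta,\quad\rho=\frac{\delta e^{-L}}4,\quad f(s)=\frac L\theta\log(1+e^{\theta s}).$$
We shall use the properties
$$f>0,\qquad f(s)\ge Ls,\qquad 0<f'<L,\qquad 0<(\log f')'<\theta .$$

Let $U=(U_1,\dots,U_{d-1})$ be independent uniform variables on $(0,1)$, independent of the signs. We build a tree that depends on $U$ and on the points $x^j$, but not on $\nu$ or on the signs. A node of depth $i$ carries:

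- subsets $B_1,\dots,B_i$ of $[n]$;
- a set $V\subset\{1,\dots,i\}$ of *pinned* coordinates, such that $B_l$ is upper for $l\notin V$;
- a nonzero vector $g\in\mathbb R_+^n$;
- a function $\varphi:\prod_{l\in V}B_l\to[0,1]$.

At the root, $i=0$, $g=(1,\dots,1)$ and $\varphi=1$. With $v=|V|$, the *margin* and the *score* of a node are
$$M=\kappa-v-\beta(d-1-i),\qquad s=(1-\delta)(1-\beta)v-(1+\delta)\beta(i-v).$$
The margin at the root is $M_0\ge\eta\kappa$. If $\eta\kappa<4$, the root is the only leaf. Otherwise, a node is a leaf when $i=d-1$ or $M<\eta\kappa/2$.

At any other node, apply Lemma 1 to $g$, to the ranks $r_j=x^j_{i+1}$ and to
$$\lambda=e^{f'(s)} .$$
Put $t_m=e^{-m\rho}$. The children of the node are of two kinds.

- One *passed* child has $B_{i+1}=\{z:b(z)\le U_{i+1}\}$, which is upper. Its vector is $\lambda g^{(U_{i+1})}$, and $V$ and $\varphi$ are unchanged.
- For each $m\ge1$ there is a *pinned* child with $B_{i+1}=\{z:b(z)>U_{i+1},\ t_m<b(z)\le t_{m-1}\}$, provided this set is nonempty. Its vector is $e^{\rho(\lambda-1)}g^{(t_m)}$. The coordinate $i+1$ joins $V$, and $\varphi$ is multiplied by $(b(z_{i+1})/t_{m-1})^{\lambda-1}\le1$.

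The boxes $B_1\times\dots\times B_i\times[n]^{d-i}$ of the leaves partition $[n]^d$. A node of depth $i$ has at most $2+\rho^{-1}\log(1/U_{i+1})$ children. By Jensen's inequality, the number $N$ of leaves satisfies
$$\mathbb E\log N\le d\log(2+1/\rho). \tag{8}$$

**Step 3. The size of the vectors.** We claim that, at every node,
$$\|g\|_q\le n^{1-\beta}e^{f(0)-f(s)}. \tag{9}$$
Equality holds at the root. At a parent node, write $\ell=\log\lambda=f'(s)$. On $[s-1,s+1]$ we have $e^{-\theta}\ell\le f'\le e^\theta\ell$.

For the passed child, (2) shows that $\log\|g\|_q$ increases by at most $\beta\ell$. The score decreases by $(1+\delta)\beta\le1$, so $f(s)$ decreases by at least $(1+\delta)e^{-\theta}\beta\ell\ge\beta\ell$.

For a pinned child, $\rho(\lambda-1)\le\rho e^L\ell=\delta\ell/4$. Hence $\log\|g\|_q$ decreases by at least
$$(1-\beta)\ell-\delta\ell/4\ge(1-\delta/2)(1-\beta)\ell .$$
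Meanwhile $f(s)$ increases by at most $(1-\delta)e^\theta(1-\beta)\ell\le(1-\delta/2)(1-\beta)\ell$. This proves (9).

**Step 4. The leaves.** At a leaf, put $D=d-1-i$ and $\kappa'=\kappa-v$, so that $M=\kappa'-\beta D$. The margin decreases by at most $1$ at each step. If $\eta\kappa\ge4$, it is therefore at least $\eta\kappa/2-1\ge1$ at every node. In all cases, $\kappa'\ge1$ and $M\ge\eta$.

We attach to the leaf a family $(g^Q,H_Q)$, relative to its vector $g$ and to the points $x^j_{>i}=(x^j_{i+1},\dots,x^j_d)\in[n]^{D+1}$. If $D>\kappa'$, take the family of Lemma 2, with $\kappa'$ in place of $\kappa$. If $D\le\kappa'$, every $(\kappa'+1)$-positive measure on $[n]^{D+1}$ is nonnegative, and we take the single vector $g$ with $H=0$.

We claim that every $(\kappa'+1)$-positive $\nu'$ on $[n]^{D+1}$ has an expansion (4) with
$$\sum_Q\|\pi_Q\|\,\|g^Q\|_q(1+H_Q/d)^\beta\le\Gamma\,n^{1-\beta}\,\bar\nu',\qquad\Gamma=8\eta^{-2}e^{f(0)+24/\eta}. \tag{10}$$
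If $D\le\kappa'$, take $\pi=\nu'$ and use (9). If $D>\kappa'$ and $\eta\kappa<4$, use (5) and $6\kappa\le24/\eta$.

In the remaining case $i<d-1$, so the leaf has $M<\eta\kappa/2$. Then $v-\beta i=M_0-M>\eta\kappa/2$. Since $v\le\kappa$ and $\beta i\le\kappa$,
$$s\ge v-\beta i-\delta(v+\beta i)\ge\frac{\eta\kappa}2-2\delta\kappa=\frac{\eta\kappa}4 .$$
Thus $f(s)\ge Ls\ge6\kappa$, and (9) cancels the exponential factor in (5). This proves (10).

**Step 5. An unbiased representation.** Fix $j$ and $z\in[n]^d$. Follow the branch of the tree whose boxes contain $z$. At its node of depth $i$, consider
$$G=\varphi(z_V)\,g_j\,\mathbf 1\{x^j_V\le z_V\}\,\mathbf 1\{x^j_{>i}\le z_{>i}\}.$$
Suppose that this node is not a leaf, and put $b=b(z_{i+1})$. Given $U_1,\dots,U_i$, the passed child is chosen when $U_{i+1}\ge b$. With probability $b$, the pinned child with $t_m<b\le t_{m-1}$ is chosen. In that case $\varphi g$ is replaced by $\varphi\,(b/t_m)^{\lambda-1}g^{(t_m)}$.

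By (3), the conditional expectation of the next value of $G$ equals its current value. The value $G_U(j,z)$ at the leaf therefore satisfies $\mathbb E_UG_U(j,z)=\mathbf 1\{x^j\le z\}$. By Jensen's inequality, the left-hand side of (7) is at most $\mathbb E_U\mathbb E_\sigma\Psi$, where
$$\Psi=\sup_\nu\Big|\sum_j\sigma_j\sum_z\nu(\{z\})\,G_U(j,z)\Big| .$$

**Step 6. Conclusion.** Fix $U$. For a leaf $\omega$ of depth $i$ and $y\in\prod_{l\in V}B_l$, define a signed measure on the remaining coordinates by
$$\nu_{\omega,y}(E)=\nu\big(z_V=y,\ z_l\in B_l\text{ for all }l\le i,\ z_{>i}\in E\big).$$
It is $(\kappa'+1)$-positive, because $k-v=\kappa'+1$. The masses $\bar\nu_{\omega,y}$ are nonnegative and sum to $\bar\nu\le1$. Moreover,
$$\sum_z\nu(\{z\})G_U(j,z)=\sum_{\omega,y}\varphi_\omega(y)\,\mathbf 1\{x_V^j\le y\}\,g^\omega_j\,\nu_{\omega,y}[x^j_{>i}].$$

Expand each term by (4). The product of $\mathbf 1\{x_V^j\le y\}$ with the indicator of an orthant in the remaining coordinates is the indicator of an orthant of $[n]^d$. The contribution of $(\omega,y)$ to the signed sum is thus at most $\sum_Q\|\pi_Q\|S(g^{\omega,Q})$ in absolute value.

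Lemma 3, applied with the numbers $\log N+H_{\omega,Q}$, shows that
$$\Theta=\sup_{\omega,Q}\frac{S(g^{\omega,Q})}{\|g^{\omega,Q}\|_q(d+\log N+H_{\omega,Q})^\beta}$$
satisfies $\mathbb E_\sigma\Theta\le C$. Since $d+\log N+H\le(d+\log N)(1+H/d)$, inequality (10) gives
$$\Psi\le\Theta\,\Gamma\,n^{1-\beta}(d+\log N)^\beta .$$
Take expectations in $\sigma$, then in $U$, using (8) and concavity. This proves (7) with
$$C_\eta=C\,\Gamma\,\big(1+\log(2+1/\rho)\big)^{1/2}\le\exp(C\eta^{-2}).\qquad □$$

### 4.4. Proof of Corollary 1

If $u\in\Pi_{d,k}$, then $x\mapsto\int u(x+y)K(dy)$ also belongs to $\Pi_{d,k}$. The supremum over $K$ therefore equals $\|P_n-P\|_{d,k}$.

Let $W=\frac2n\sup_u|\sum_j\sigma_ju(X_j)|$. Given the sample, $W$ has mean at most $C_\eta(d/n)^\beta$ by (7), and one sign changes it by at most $4/n$. Symmetrization for the exponential function and the bounded differences bound give, for $s>0$,
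$$\mathbb E^*e^{s\|P_n-P\|_{d,k}}\le\mathbb Ee^{sW}\le\exp\big(sC_\eta(d/n)^\beta+2s^2/n\big).$$
Apply Markov's inequality with $s=\sqrt{nt/2}$. □

### 4.5. Proof of Theorem 2

We use a classical consequence of Assouad's lemma (see Tsybakov, 2009, Section 2.7). For $m\ge2$, the minimax expected $\ell^1$ error in estimating a probability vector on $m$ points from $n$ observations is at least $c\min(1,\sqrt{m/n})$.

Suppose that $G_1,\dots,G_m$ are distributions with smooth densities and disjoint supports. Suppose also that for each $\zeta\in\{-1,1\}^m$ there is $u_\zeta\in\Pi_{d,k}$ with
$$G_ju_\zeta=a_j+\zeta_j\varepsilon_j,\qquad\varepsilon_j\ge\varepsilon_0,$$
where $a_j$ and $\varepsilon_j$ do not depend on $\zeta$. The mixtures $P_p=\sum_jp_jG_j$ satisfy $\max_\zeta|P_pu_\zeta-P_{p'}u_\zeta|\ge\varepsilon_0\|p-p'\|_1$.

Given $T_n$, let $\hat p$ minimize $\max_\zeta|T_n(u_\zeta)-P_{\hat p}u_\zeta|$. Then $\varepsilon_0\|\hat p-p\|_1\le2\max_\zeta|T_n(u_\zeta)-P_pu_\zeta|$. The labels of the components are sufficient for $p$, so
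$$R_{d,k}(n)\ge c\,\varepsilon_0\min(1,\sqrt{m/n}). \tag{11}$$

For the first bound, concentrate $G_j$ near the $j$-th basis vector. Use the indices $\mathbf 1\{x\le z\}$ with $z\in\{1/2,3/2\}^d$. Then (11) applies with $m=d$ and $\varepsilon_0=1/2$.

For the second bound, we add disjoint bumps to a smoothed aggregated gap. We work on $[0,1]^d$, and extend functions to $\mathbb R^d$ by truncating each coordinate. Write
$$\bar x=\frac1d\sum_ix_i,\qquad |x|=\frac1d\sum_i|x_i|,\qquad N=\big\lceil(2n(4e)^d)^{1/(d-1)}\big\rceil\le500\,n^{1/(d-1)}.$$
For some $a\in\{1/N,\dots,1\}$, the slab $\{a-1/N\le\bar x\le a\}$ of the cube has volume at least $1/N$. Choose in it a maximal set $y_1,\dots,y_m$ with $|y_j-y_l|\ge2/N$ for $j\ne l$. A ball of radius $2/N$ for $|\cdot|$ has volume $(4d/N)^d/d!\le(4e/N)^d$. Hence $m\ge N^{d-1}(4e)^{-d}\ge2n$.

Define
$$\psi_j(x)=(1-N|x-y_j|)_+^k,\qquad\Phi(t)=(2-t)^k+N\big[(a+\tfrac1N-t)_+^k-(a-\tfrac2N-t)_+^k\big],$$
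$$u_\zeta(x)=6^{-k}\Big(\Phi(\bar x)+N^{1-k}\sum_j\zeta_j\psi_j(x)\Big).$$
The sets $\{\psi_j>0\}$ are disjoint and lie in $\{a-2/N<\bar x<a+1/N\}$. On $[0,1]$ we have $1\le\Phi\le2^k+3k2^{k-1}\le6^k-1$, so $0\le u_\zeta\le1$.

Let $I$ be a set of $l\le k$ coordinates, let $\partial_I$ be the corresponding mixed derivative, and put $w_l=d^{-l}k!/(k-l)!$. Almost everywhere on each slice parallel to the coordinates of $I$,
$$(-1)^l\partial_I\Phi(\bar x)\ge w_l,\qquad N^{1-k}|\partial_I\psi_j|\le N^{l+1-k}w_l .$$
For $l=k$, the first bound improves to $Nw_k$ wherever some $\psi_j$ is positive. Thus $(-1)^l\partial_Iu_\zeta\ge0$.

Cut a given rectangle at the coordinates of the $y_j$. On each piece, $u_\zeta$ is $C^{k-1}$ with Lipschitz derivatives of order $k-1$. The cross-difference is therefore the integral of $(-1)^l\partial_Iu_\zeta$, and $u_\zeta\in\Pi_{d,k}$.

Finally, let $G_j$ be supported in $\{\psi_j\ge1/2\}\cap[0,1]^d$. Then (11) applies with
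$$\varepsilon_0=\tfrac12\,6^{-k}N^{1-k}\ge\tfrac12\,3000^{-k}n^{-\gamma}.\qquad □$$

### 4.6. Proof of Corollary 2

Statements 1 and 2 follow from Theorems 1 and 2 by taking $\eta$ small. Note that $k\le d/2$ implies $\gamma<1/2$. The same theorems give
$$\max\big\{c^2d\,\varepsilon^{-2},\,(c^k/\varepsilon)^{1/\gamma}\big\}\le n(\varepsilon,d)\le2d\,(C_\eta/\varepsilon)^{1/\beta}, \tag{12}$$
where the lower bound holds for $\varepsilon<c$ and the upper bound for $\varepsilon<1$.

Suppose that a polynomial bound holds. Letting $\varepsilon\to0$ with $d$ fixed gives $p\ge\max\{2,1/\gamma\}$ for all large $d$. Hence $\gamma_*>0$ and $p\ge\max\{2,1/\gamma_*\}$. Letting $d\to\infty$ with $\varepsilon$ fixed gives $a\ge1$. Conversely, if $p>\max\{2,1/\gamma_*\}$, a small fixed $\eta$ gives $1/\beta\le p$ for all large $d$. This proves statement 3.

With $\eta=1/2$, (12) gives
$$\log n(\varepsilon,d)\le\log(2d)+\frac{2(d-1)}{k-1}\log\frac{C_{1/2}}\varepsilon,$$
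which is $o(d)$ if $k\to\infty$. If instead $k(d)=k_0$ infinitely often, the lower bound in (12) is exponential in $d$ along that subsequence for $\varepsilon=c^{k_0}/2$. □

## 5. Appendix: construction of the partitions and proof of Lemma 2

**The partitions.** Draw $j$ with probability $g_j^q/\|g\|_q^q$, and draw $w$ independently and uniformly in $(0,1)$. Let $\mu$ be the law of
$$\xi(j,w)=(x^j_1-w,\dots,x^j_D-w).$$
Its marginals are continuous. For an integer $z_i$, the relations $\xi_i\le z_i$ and $x_i^j\le z_i$ are equivalent. The coordinate $D+1$ will not be partitioned.

Starting from $0$, cut the first axis into consecutive intervals of masses $1/2,1/4,\dots$. Cut each resulting slab in the same proportions along the second axis, and continue up to the $D$-th axis. This gives a partition $\mathcal P_0$ of a set of full measure into cells
$$Q=\prod_{i\le D}(s_i(Q),t_i(Q)].$$
These cells are indexed by $a\in\{1,2,\dots\}^D$ and have masses $2^{-|a|}$, where $|a|=\sum_ia_i$.

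Obtain $\mathcal P_\ell$ from $\mathcal P_{\ell-1}$ by halving the mass of each cell along the first axis, then that of each half along the second, and so on. For $Q\in\mathcal P_\ell$, let $Q^0$ be its ancestor in $\mathcal P_0$, so that $\mu(Q)=2^{-\ell D}\mu(Q^0)$. A cut along an axis leaves any given value of that coordinate on one side only. This gives the following property.

**(H)** For $V\subset[D]$ and $y\in\mathbb R^V$, at most $2^{\ell(D-|V|)}$ cells of $\mathcal P_\ell$ with a given ancestor contain $y$ in their projection on $V$.

For $Q\in\mathcal P_\ell$, $\ell\ge0$, put
$$g_j^Q=g_j\,\mathrm{Leb}\{w\in(0,1):\xi(j,w)\in Q\},\qquad H_Q=(\ell+1)\log2+\log\frac1{\mu(Q)} .$$
Then $\sum_Qe^{-H_Q}=1$ and $\|g^Q\|_q\le\|g\|_q\,\mu(Q)^{1-\beta}$. Also,
$$1+H_Q/D\le2(1+\ell)\Big(1+\log\frac1{\mu(Q^0)}\Big)\le4(1+\ell)\,\mu(Q^0)^{-1/2}.$$
Let $\tau=2^{-1+3\beta/2}$, and let $a$ be the index of $Q^0$. We obtain
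$$\|g^Q\|_q(1+H_Q/D)^\beta\le2(1+\ell)\,\|g\|_q\,W_Q,\qquad W_Q=\tau^{|a|}2^{-\ell D(1-\beta)}. \tag{13}$$

**The expansion.** For $t\in(\mathbb R\cup\{\infty\})^D$ and $z\in[n]^{D+1}$, let $V(t,z)=\{i\le D:z_i<t_i\}$. Fix a cell $Q$ with upper corner $t$. Let $t'$ be the upper corner of its parent, with $t'=(\infty,\dots,\infty)$ at level $0$. Pass from $t'$ to $t$ through the points
$$t(m)=(t_1,\dots,t_m,t'_{m+1},\dots,t'_D),\qquad0\le m\le D .$$
The sets $V(t(m),z)$ decrease, losing at most one element at each step. Put
$$E_Q=\{z:|V(t',z)|>\kappa\ge|V(t,z)|\}.$$
For $z\in E_Q$, let $V_Q(z)$ be the set of size $\kappa$ that occurs among the $V(t(m),z)$.

Let $Q_\ell$ be the cell of level $\ell$ containing $\xi(j,w)$. We claim that, for almost every $(j,w)$ and all $z$,
$$\mathbf 1\{x^j\le z\}=\sum_{\ell\ge0}\mathbf 1_{E_{Q_\ell}}(z)\,\mathbf 1\big\{x_i^j\le z_i\text{ for }i\in V_{Q_\ell}(z)\cup\{D+1\}\big\}. \tag{14}$$
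The sets $E_{Q_\ell}$ are disjoint. If $z\in E_{Q_\ell}$ and $i\in[D]\setminus V_{Q_\ell}(z)$, then $z_i\ge t_i(Q_\ell)\ge\xi_i$. So the right-hand side of (14) is at most the left-hand side.

Conversely, let $x^j\le z$. If $z_i<t_i(Q_\ell)$, then $z_i$ lies in the $i$-th side of $Q_\ell$. By (H), the cells of level $\ell$ with this property have total mass at most $2^{-\ell}$. Almost surely, $V(t(Q_\ell),z)$ is therefore eventually empty. Since $D>\kappa$, the point $z$ lies in some $E_{Q_\ell}$. This proves (14).

Now fix $Q$, a set $V\subset[D]$ of size $\kappa$, and $y\in[n]^V$. Call $(V,y)$ *admissible* for $Q$ if $s_i(Q)<y_i<t'_i$ for all $i\in V$. Only admissible pairs $(V_Q(z),z_{V_Q(z)})$ contribute to (14). For such a pair, let $m^*$ be the largest $m$ with $y_i<t_i(m)$ for all $i\in V$. Then
$$\{z\in E_Q:V_Q(z)=V,\ z_V=y\}=O\setminus O', \tag{15}$$
where
$$O=\{z_V=y,\ z_i\ge t_i(m^*)\text{ for }i\in[D]\setminus V\},\qquad O'=\{z_V=y,\ z_i\ge t_i'\text{ for }i\in[D]\setminus V\}\subset O.$$
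Indeed, given $z_V=y$, the set $V$ occurs among the $V(t(m),z)$ exactly when $z\in O$. It is already the initial set exactly when $z\in O'$.

For each admissible $(V,y)$ and each $h\in[n]$, consider the point of $[n]^{D+1}$ whose coordinates are $y$ on $V$, $h$ in position $D+1$, and $n$ elsewhere. Place at this point the mass
$$\nu(O\cap\{z_{D+1}=h\})-\nu(O'\cap\{z_{D+1}=h\}).$$
Let $\pi_Q$ be the sum of these point masses. Integrating (14) against $\nu$ gives $\nu[x^j]=\sum_\ell\pi_{Q_\ell}[x^j]$. Integrating over $w$ then gives (4), the series being absolutely convergent by the bounds below.

The two sets in the last display are boxes with at most $\kappa+1$ sides that are not upper. Their masses are nonnegative, so
$$\|\pi_Q\|\le\sum_{(V,y)\text{ admissible}}\big(\nu(O)+\nu(O')\big). \tag{16}$$

**Level zero.** Put $A=\tau/(1-\tau)\ge1$. The function $\beta\mapsto\log A=-\log(2^{1-3\beta/2}-1)$ is convex, vanishes at $0$, and is less than $2$ at $\beta=1/2$. Hence $A^D\le e^{4\beta D}\le e^{4\kappa}$.

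At level $0$ the sets $O'$ are empty, so (15) and (16) give $\|\pi_Q\|\le\nu(E_Q)$. Partition the complement of $E_Q$ according to the first $\kappa+1$ elements of $V(t,z)$. Each part is a box with at most $\kappa+1$ sides that are not upper. Hence $\nu(E_Q)\le\bar\nu$, and
$$\sum_{Q\in\mathcal P_0}\|\pi_Q\|W_Q\le\bar\nu\sum_a\tau^{|a|}=A^D\bar\nu\le e^{4\kappa}\bar\nu. \tag{17}$$

**The other levels.** For the cell $Q^0$ of index $a$ and for $V\subset[D]$, put
$$B_{a,V}=\big\{z:\ s_i(Q^0)<z_i\le t_i(Q^0)\text{ for }i\in V,\quad z_i>s_i(Q^0)\text{ for }i\in[D]\setminus V\big\}.$$
We first show that
$$\sum_a\sum_{|V|=\kappa}\tau^{|a|}\nu(B_{a,V})\le A^D\bar\nu. \tag{18}$$

Given positive integers $J_1,\dots,J_D$, call $(a,V)$ *compatible* if $a_i<J_i$ for $i\in V$ and $a_i=J_i$ for $i\notin V$. The boxes $B_{a,V}$ of the compatible pairs partition $[n]^{D+1}$. Indeed, given $a_1,\dots,a_{i-1}$, the coordinate $z_i$ lies either in one of the first $J_i-1$ intervals or above all of them.

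Group the boxes with $|V|>\kappa$ by stopping this search at the $(\kappa+1)$-th element of $V$. Each group is a box with at most $\kappa+1$ sides that are not upper. Therefore the compatible pairs with $|V|=\kappa$ have total mass at most $\bar\nu$.

Now draw the $J_i$ independently, with $\mathbb P(J_i>r)=\tau^r$ for integers $r\ge0$. A pair with $|V|=\kappa$ is compatible with probability $\tau^{|a|}A^{-(D-\kappa)}$. Taking expectations proves (18).

Let $\ell\ge1$, and let $(V,y)$ be admissible for $Q\in\mathcal P_\ell$. Lowering one of the bounds that define $O$ or $O'$ adds a box with at most $\kappa+1$ sides that are not upper. Thus $\nu(O)$ and $\nu(O')$ are both at most $\nu(B_{a,V}\cap\{z_V=y\})$.

Admissibility places $y$ in the projection of the parent of $Q$. By (H), for given $a$, $V$ and $y$, this happens for at most $2^D2^{(\ell-1)(D-\kappa)}$ cells $Q$. Using (16) and (18), we obtain
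$$\sum_{Q\in\mathcal P_\ell}\|\pi_Q\|W_Q\le2^{\kappa+1}\,2^{-\ell(\kappa-\beta D)}A^D\bar\nu\le e^{6\kappa}2^{-\eta\ell}\,\bar\nu. \tag{19}$$

Finally,
$$\sum_{\ell\ge0}2(1+\ell)2^{-\eta\ell}=2(1-2^{-\eta})^{-2}\le8\eta^{-2}.$$
Together with (13), (17) and (19), this proves (5). □
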